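\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tbH}{\widetilde{\mathbf{H}}}
\newcommand{\hbH}{\widehat{\mathbf{H}}}
\newcommand{\hM}{\widehat M}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hmax}{H_{\max}}
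\newcommand{\tHmax}{\widetilde H_{\max}}
\newcommand{\dto}{\xrightarrow{\;d\;}}
\newcommand{\VIF}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title[A short proof of the plug-in theorems for multi-mixed fBm]{A short proof of the plug-in theorems for multi-mixed fractional Brownian motion with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the process $Z(t)=\theta t+\alpha\sum_{r=1}^mB^{H_r}(t)$, sampled at $N$ equally spaced times. Al-Harby and Mliki showed that, when the Hurst indices are estimated, the Student interval for $\theta$ keeps its asymptotic level, whereas the chi-square interval for $\alpha^2$ must be corrected by an explicit factor. We give a simpler proof. After whitening, the derivatives of order $k$ of the covariance matrix have norm $O((\log N)^k)$, and the theorem on the drift follows from one Taylor expansion. The argument applies to every estimator of the indices that converges at a polynomial rate. The same bound yields the limit law of the maximum likelihood estimator, so neither the general likelihood theory for long memory nor Adenstedt's theorem is needed. We also recover the theorem on misspecified indices.
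\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $B^H$ denote fractional Brownian motion (fBm), the centred Gaussian process with stationary increments and $\Var B^H(t)=t^{2H}$ \cite{MVN}. Sums of independent fBms are known as multi-mixed fBms \cite{MS}. The model studied here is
\begin{equation}\label{eq:model}
Z(t)=\theta t+\alpha\sum_{r=1}^{m}B^{H_r}(t),\qquad \theta\in\R,\quad\alpha>0,
\end{equation}
with independent components. It is observed at the times $h,2h,\dots,Nh$, where $h>0$ is fixed.

If $\bH=(H_1,\dots,H_m)$ is given, generalized least squares (GLS) provides exact intervals for $\theta$ and $\alpha^2$. Al-Harby and Mliki \cite{AM} determined what happens to them when $\bH$ is replaced by a two-step maximum likelihood estimator. Their main result \cite[Theorem~5.2]{AM} is that the plug-in drift estimator is equivalent to the oracle estimator and that the Student interval remains valid. Its companion \cite[Theorem~5.4]{AM} gives the limiting coverage of the chi-square interval.

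Their proof for the drift bounds exponential moments of a spectral measure attached to the GLS weights. It then applies Gaussian tail bounds on a grid of order $N^{4m}$ points, and a separate Lipschitz estimate between the grid points. It also relies on Adenstedt's theorem \cite{Adenstedt} and on the likelihood theory of Lieberman, Rosemarin and Rousseau \cite{LRR}, which extends that of Dahlhaus \cite{Dahlhaus}. This theory is delicate: Chong and Mies \cite{CM} found and closed a gap in one of its Toeplitz lemmas, and Takabatake \cite{Takabatake} has since proved that lemma in its original form. Closely related to \cite{AM} is the work of Takabatake, Yu and Zhang \cite{TYZ}, who prove asymptotic normality and efficiency of a different estimator, the joint maximum likelihood estimator of the mean and the spectral parameters, for a large class of Gaussian sequences.

We prove the four theorems of \cite{AM} under the hypotheses made there. Apart from elementary probability and linear algebra, we quote only the spectral density of fractional Gaussian noise and Szeg\H{o}'s first limit theorem. The simplifications are as follows.
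\begin{enumerate}
\item The drift (Theorem~\ref{thm:drift}). We expand the whitened inverse covariance matrix around the true parameter. The Taylor polynomial involves a fixed number of Gaussian variables, and the remainder is bounded by the Cauchy--Schwarz inequality. No grid, tail bound or asymptotic formula for the GLS variance appears. A reader who takes the $\sqrt N$ rate of the estimator from \cite{LRR}, as is done in \cite{AM}, needs only Sections~\ref{sec:model} and~\ref{sec:drift}.
\item The Hurst vector and the scale (Theorems~\ref{thm:mle} and~\ref{thm:scale}). The same derivative bound makes the classical argument by the likelihood equation work under long memory. This replaces the appeal to \cite{LRR}.
\item Misspecification (Theorem~\ref{thm:misspec}). Self-similarity and the Gauss--Markov identity take the place of Adenstedt's theorem. This part is not used in the other proofs.
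\end{enumerate}

Several ingredients have earlier sources. Stochastic expansions of GLS estimators with estimated covariance are classical; see Rothenberg \cite{Rothenberg}. The bound on the lowest frequencies in Lemma~\ref{lem:bounds}(b) is applied in \cite[Lemma~5.1]{AM} to the GLS weights; applying it to all vectors gives a matrix inequality, which passes to products and inverses. Logarithmic norm bounds of this type are used by Cai, Shang and Zhang \cite{CSZ} for the likelihood of a mixed fractional Ornstein--Uhlenbeck process. The Dirichlet kernel argument in Lemma~\ref{lem:bounds}(c) also appears in \cite{Takabatake}. The bounded case of Lemma~\ref{lem:info} belongs to the theory of preconditioned Toeplitz matrices \cite{Serra}, and Sobolev inequalities are a standard way to bound likelihood fields uniformly \cite{Yoshida}.

The matrix bounds are proved in Section~\ref{sec:model}. Sections~\ref{sec:misspec} and~\ref{sec:mle} deal with a wrong and with an estimated Hurst vector, Section~\ref{sec:plugin} contains the plug-in theorems, and Section~\ref{sec:concl} comments on the scope of the method.

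\section{Model, matrix bounds and oracle inference}\label{sec:model}

\subsection{The observations}
As in \cite{AM}, the number $m$ is known and all components have long memory.

\begin{assumption}\label{ass:H}
The indices satisfy $1/2<H_1<\dots<H_m<1$.
\end{assumption}

Integrals in $\lambda$ are over $[-\pi,\pi]$. For an even integrable $g$, let $T_N(g)$ be the $N\times N$ matrix with entries $\int e^{i(j-k)\lambda}g\,d\lambda$. For $v\in\R^N$ the polynomial $P_v(\lambda)=\sum_kv_ke^{ik\lambda}$ satisfies
\begin{equation}\label{eq:poly}
v^\top T_N(g)v=\int|P_v|^2g\,d\lambda,\qquad\int|P_v|^2d\lambda=2\pi|v|^2,\qquad|P_v|^2\le N|v|^2 .
\end{equation}
Fractional Gaussian noise of unit variance has the spectral density \cite[Proposition~2.1]{Beran}
$$
f_H(\lambda)=\frac{\Gamma(2H+1)\sin(\pi H)}{\pi}\,(1-\cos\lambda)\sum_{j\in\Z}|\lambda+2\pi j|^{-2H-1}.
$$
With $\one=(1,\dots,1)^\top$, the vector of observed increments of \eqref{eq:model} is therefore
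$$
X=\theta h\one+\alpha Y,\qquad Y\sim\cN\bigl(0,C_N(\bH)\bigr),\qquad C_N(\bH)=\sum_rh^{2H_r}T_N(f_{H_r}).
$$
Put $\psi=(\alpha^2,\bH)$, $s_\psi=\alpha^2\sum_rh^{2H_r}f_{H_r}$, $\Sigma=\Sigma(\psi)=T_N(s_\psi)$ and $\Hmax=\max_rH_r$. The true parameter is $\psi_0=(\alpha_0^2,\bH_0)$. We write $s_0$, $\Sigma_0$, $C_0$ and $H_*$ for the true values of $s_\psi$, $\Sigma$, $C_N(\bH)$ and $\Hmax$.

Fix a compact box $\cB\subset(0,\infty)\times(1/2,1)^m$ with $\psi_0$ in its interior; the indices of a point of $\cB$ need not be ordered. The symbol $\partial^k$ is a derivative in $\psi$ with multi-index $k$. Positive constants $c,K$ may depend on $h$, on the parameter sets and on $k$, but not on $N\ge2$ or on the variable $\psi$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the order of quadratic forms.

\subsection{Matrix bounds}
Let $L(\lambda)=1+\log(\pi/|\lambda|)$. On $\cB$ we have
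\begin{equation}\label{eq:spec}
c|\lambda|^{1-2\Hmax}\le s_\psi(\lambda)\le K|\lambda|^{1-2\Hmax},\qquad|\partial^ks_\psi|\le KL^{|k|}s_\psi .
\end{equation}
Indeed, the term $j=0$ of $f_H$ is comparable to $|\lambda|^{1-2H}\ge1/\pi$, and each derivative in $H$ costs a factor of at most $KL$. The sum of the other terms is nonnegative, and it is bounded together with each of its derivatives in $H$, because $|\lambda+2\pi j|\ge\pi|j|$.

Part (b) of the next lemma is the key estimate.

\begin{lemma}\label{lem:bounds}
For $\psi\in\cB$ the following hold.
\begin{enumerate}
\item[(a)] $cI_N\preceq\Sigma\preceq KN^{2\Hmax-1}I_N$ and $\tr\Sigma\le KN$.
\item[(b)] $\|\Sigma^{-1/2}(\partial^k\Sigma)\Sigma^{-1/2}\|\le K(\log N)^{|k|}$ for every $k$.
\item[(c)] $\one^\top\Sigma^{-1}\one\le KN^{2-2\Hmax}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The lower bound follows from $s_\psi\ge c$, and $\tr\Sigma=N\int s_\psi\,d\lambda$. Splitting the integral in \eqref{eq:poly} at $|\lambda|=1/N$ gives
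$$
v^\top\Sigma v\le N|v|^2\int_{|\lambda|\le1/N}s_\psi\,d\lambda+2\pi|v|^2\sup_{|\lambda|>1/N}s_\psi\le KN^{2\Hmax-1}|v|^2 .
$$

(b) By \eqref{eq:spec} there is $p>0$ with $|\partial^ks_\psi|\le K|\lambda|^{1/p-1}$ on $\cB$. The integral of $|\partial^ks_\psi|$ over $|\lambda|\le N^{-p}$ is then at most $K/N$, while $L\le K\log N$ for $|\lambda|>N^{-p}$. Hence, by \eqref{eq:poly} and (a),
$$
|v^\top(\partial^k\Sigma)v|\le K|v|^2+K(\log N)^{|k|}\,v^\top\Sigma v\le K(\log N)^{|k|}\,v^\top\Sigma v .
$$

(c) Since $|P_\one|\le\min(N,\pi/|\lambda|)$, the Cauchy--Schwarz inequality and \eqref{eq:spec} give
$$
(2\pi\,\one^\top v)^2=\Bigl|\int P_v\overline{P_\one}\,d\lambda\Bigr|^2\le v^\top\Sigma v\int\frac{|P_\one|^2}{s_\psi}\,d\lambda\le KN^{2-2\Hmax}\,v^\top\Sigma v .
$$
Now take $v=\Sigma^{-1}\one$.
\end{proof}

All our statistics will be written in terms of the whitened inverse covariance matrix
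$$
M(\psi)=\Sigma_0^{1/2}\,\Sigma(\psi)^{-1}\,\Sigma_0^{1/2},\qquad M(\psi_0)=I_N .
$$

\begin{lemma}\label{lem:M}
Let $\psi\in\cB$ and $|k|\ge1$.
\begin{enumerate}
\item[(a)] $\pm\partial^k(\Sigma^{-1})\preceq K(\log N)^{|k|}\Sigma^{-1}$ and $|\partial^k\log\det\Sigma|\le KN(\log N)^{|k|}$.
\item[(b)] If $|\psi-\psi_0|\le1/\log N$, then $\|\partial^kM(\psi)\|\le K(\log N)^{|k|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Iterate the rule $\partial(\Sigma^{-1})=-\Sigma^{-1}(\partial\Sigma)\Sigma^{-1}$. It shows that $\Sigma^{1/2}\partial^k(\Sigma^{-1})\Sigma^{1/2}$ is a fixed linear combination of products of matrices $\Sigma^{-1/2}(\partial^j\Sigma)\Sigma^{-1/2}$ whose orders add up to $|k|$. Since $\partial\log\det\Sigma=\tr(\Sigma^{-1}\partial\Sigma)$, the number $\partial^k\log\det\Sigma$ is the trace of such a combination. Both claims follow from Lemma~\ref{lem:bounds}(b).

(b) By (a), for $v\ne0$ the function $\log(v^\top\Sigma^{-1}v)$ has Lipschitz constant at most $K\log N$ on $\cB$. Thus $\Sigma^{-1}\preceq K\Sigma_0^{-1}$ for the given $\psi$. Insert this in (a) and multiply by $\Sigma_0^{1/2}$ on both sides.
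\end{proof}

\subsection{Oracle inference}
For a Hurst vector $\bH$ let $C=C_N(\bH)$ and $V_N(\bH)=(\one^\top C^{-1}\one)^{-1}$. The GLS quantities are $d_N(\bH)=h^2/V_N(\bH)$,
$$
\hat\theta(\bH)=\frac{V_N(\bH)}h\,\one^\top C^{-1}X,\qquad
N\hat\alpha^2(\bH)=(N-1)\tilde\alpha^2(\bH)=(X-h\hat\theta\one)^\top C^{-1}(X-h\hat\theta\one).
$$
Fix $\beta\in(0,1)$, and let $z_p$, $t_{n,p}$, $\chi^2_{n,p}$ be the normal, Student and chi-square quantiles. The two intervals are
$$
I_\theta(\bH)=\Bigl[\hat\theta\mp t_{N-1,1-\beta/2}\frac{\tilde\alpha}{\sqrt{d_N}}\Bigr],\qquad
J_\alpha(\bH)=\Bigl[\frac{N\hat\alpha^2}{\chi^2_{N-1,1-\beta/2}},\frac{N\hat\alpha^2}{\chi^2_{N-1,\beta/2}}\Bigr].
$$
Put $d_0=d_N(\bH_0)$, $\xi=C_0^{-1/2}Y\sim\cN(0,I_N)$ and $\be=C_0^{-1/2}\one/|C_0^{-1/2}\one|$. With $M=M(\alpha_0^2,\bH)$ we have $C^{-1}=C_0^{-1/2}MC_0^{-1/2}$, and substitution gives
\begin{equation}\label{eq:white}
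\begin{gathered}
\frac{d_N(\bH)}{d_0}=\be^\top M\be,\qquad
\frac{\sqrt{d_0}\,(\hat\theta(\bH)-\theta)}{\alpha_0}=\frac{\be^\top M\xi}{\be^\top M\be},\\
\frac{N\hat\alpha^2(\bH)}{\alpha_0^2}=\xi^\top M\xi-\frac{(\be^\top M\xi)^2}{\be^\top M\be}.
\end{gathered}
\end{equation}
At $\bH=\bH_0$ the last two expressions are $\be^\top\xi\sim\cN(0,1)$ and the independent variable $|\xi|^2-(\be^\top\xi)^2\sim\chi^2_{N-1}$, so the oracle intervals are exact.

\begin{remark}\label{rem:eff}
The Fisher information of the Gaussian vector $X$ has no cross terms between $\theta$ and $\psi$. It equals $d_0/\alpha_0^2$ for $\theta$, and $\frac12\|\partial_uM(\psi_0)\|_F^2$ for $\psi$ in a direction $u\in\R^{m+1}$. As in \cite{AM}, asymptotic efficiency means attaining the Cram\'er--Rao bound in the limit: the error, normalized by this information, is asymptotically standard normal.
\end{remark}

\section{A misspecified Hurst vector}\label{sec:misspec}

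Let $\tbH$ be a fixed working vector, not necessarily of length $m$. Put $\widetilde C=C_N(\tbH)$, $\widetilde V=V_N(\tbH)$, $w=\widetilde V\widetilde C^{-1}\one$ and $\widetilde P=\widetilde C^{-1}-ww^\top/\widetilde V$, and define
$$
A_N=\frac{w^\top C_0w}{\widetilde V},\qquad Q=Y^\top\widetilde PY=\frac{N\hat\alpha^2(\tbH)}{\alpha_0^2},\qquad B_N=\frac{\E Q}{N-1}=\frac{\tr(\widetilde PC_0)}{N-1}.
$$
Since $\widetilde Cw=\widetilde V\one$ and $\one^\top w=1$, we have the Gauss--Markov identity
\begin{equation}\label{eq:GM}
v^\top\widetilde Cv=\widetilde V+(v-w)^\top\widetilde C(v-w)\qquad\text{if }\one^\top v=1 .
\end{equation}
In particular $V_N(\bH)=\min\{v^\top C_N(\bH)v:\one^\top v=1\}$ for every $\bH$.

\begin{lemma}\label{lem:blue}
For each $H\in(1/2,1)$ there are $\kappa>0$ and vectors $u_N$ with $\one^\top u_N=1$ such that the following holds for Hurst vectors of any length satisfying Assumption~\ref{ass:H}. If $\Hmax<H$, then $u_N^\top C_N(\bH)u_N=o(N^{2H-2})$. If $\Hmax=H$, then
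$$
V_N(\bH)\sim u_N^\top C_N(\bH)u_N\sim\kappa h^{2H}N^{2H-2}.
$$
\end{lemma}

\begin{proof}
The nonnegative form $q_H(\varphi)=H(2H-1)\int_0^1\!\int_0^1\varphi(s)\varphi(t)|s-t|^{2H-2}\,ds\,dt$ is continuous on $L^2[0,1]$ by Young's inequality. If $\varphi_v$ equals $Nv_k$ on the cell $((k-1)/N,k/N]$, then $\int_0^1\varphi_v=\one^\top v$, and the covariance of fBm gives
$$
v^\top C_N(\bH)v=\sum_rh^{2H_r}N^{2H_r-2}q_{H_r}(\varphi_v).
$$
Let $\kappa=\inf\{q_H(\varphi):\int_0^1\varphi=1\}$. The cell averages of a function have the same integral, have no larger norm, and converge to it in $L^2$. Running slowly enough through a minimizing sequence, we thus obtain $u_N$ with $\one^\top u_N=1$, $q_H(\varphi_{u_N})\to\kappa$ and $\|\varphi_{u_N}\|_{L^2}=O(\log N)$. For $v=u_N$ every term with $H_r<H$ is $o(N^{2H-2})$. If $\Hmax=H$, the top term alone shows that $V_N(\bH)\ge\kappa h^{2H}N^{2H-2}$. Hence both $N^{2-2H}V_N(\bH)$ and $N^{2-2H}u_N^\top C_N(\bH)u_N$ tend to $\kappa h^{2H}$, and this limit is positive by Lemma~\ref{lem:bounds}(c).
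\end{proof}

\begin{theorem}[{\cite[Theorem~3.3]{AM}}]\label{thm:misspec}
Suppose that Assumption~\ref{ass:H} holds for $\bH_0$ and for $\tbH$.
\begin{enumerate}
\item[(a)] For $\tHmax<H_*$ we have $A_N\ge cN^{2(H_*-\tHmax)}$ eventually, and $\Prob(\theta\in I_\theta(\tbH))\to0$.
\item[(b)] For $\tHmax>H_*$ we have $A_N\to0$ and $\Prob(\theta\in I_\theta(\tbH))\to1$.
\item[(c)] For $\tHmax=H_*$ the sequence $A_N$ is bounded and $\liminf A_N\ge1$.
\item[(d)] The sequence $B_N$ is always bounded, and $Q/(N-1)=B_N+o_p(1)$. The coverage of $J_\alpha(\tbH)$ tends to $0$ whenever $\liminf|B_N-1|>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $A_N\ge V_N(\bH_0)/\widetilde V$, so Lemma~\ref{lem:blue} gives the lower bounds in (a) and (c). If $\tHmax\ge H_*$, then $C_0\preceq K\widetilde C$ by \eqref{eq:spec}, whence $A_N\le K$. If $\tHmax>H_*$, take the vectors $u_N$ for $H=\tHmax$. Writing $w=u_N+(w-u_N)$ and using \eqref{eq:GM}, we get
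$$
w^\top C_0w\le2u_N^\top C_0u_N+2K\bigl(u_N^\top\widetilde Cu_N-\widetilde V\bigr)=o(\widetilde V),
$$
that is, $A_N\to0$.

Next, $0\preceq\widetilde P\preceq\widetilde C^{-1}\preceq KI_N$ and $\widetilde C^{-1}-\widetilde P$ has rank one, so $\tr\widetilde P\ge\tr\widetilde C^{-1}-K\ge N^2/\tr\widetilde C-K$. Lemma~\ref{lem:bounds}(a) now gives $c\le B_N\le K$ for large $N$, and
$$
\Var Q=2\|C_0^{1/2}\widetilde PC_0^{1/2}\|_F^2\le K\|C_0\|\tr C_0\le KN^{2H_*}=o(N^2).
$$
Hence $Q/(N-1)=B_N+o_p(1)$. The working Student statistic is a standard normal variable times $\sqrt{(N-1)A_N/Q}$. Its absolute value therefore tends in probability to $\infty$ in case (a) and to $0$ in case (b), which gives the two coverage limits. Finally, $J_\alpha(\tbH)$ covers $\alpha_0^2$ exactly when $Q$ lies between two quantiles of $\chi^2_{N-1}$. Both are $N+o(N)$, and (d) follows.
\end{proof}

\section{Estimation of the Hurst vector}\label{sec:mle}

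\begin{assumption}\label{ass:Psi}
The point $\psi_0$ lies in the interior of $\Psi=[a_1,a_2]\times\mathcal H$. Here $0<a_1<a_2<\infty$, the set $\mathcal H$ is compact, and its elements satisfy Assumption~\ref{ass:H}.
\end{assumption}

\begin{definition}\label{def:est}
Let $\bar X$ be the mean of the increments, so that $\bar X/h=Z(Nh)/(Nh)$. The two-step estimator $\hat\psi=(\hat\alpha^2_{(2)},\hbH)$ is a measurable minimizer over $\Psi$ of
$$
\log\det\Sigma(\psi)+(X-\bar X\one)^\top\Sigma(\psi)^{-1}(X-\bar X\one).
$$
\end{definition}

In this section Assumption~\ref{ass:Psi} is in force and $\cB\supset\Psi$. Let
$$
\cI(\psi)=\frac1{4\pi}\int(\nabla\log s_\psi)(\nabla\log s_\psi)^\top d\lambda,\qquad\cI=\cI(\psi_0).
$$

\begin{proposition}\label{prop:ident}
The map $\psi\mapsto s_\psi\in L^1$ is injective on $\Psi$, and $\partial_us_\psi\ne0$ for $\psi\in\Psi$ and $u\ne0$. In particular $\cI(\psi)$ is positive definite.
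\end{proposition}

\begin{proof}
For $t=Nh$ and $u=(u_0,\dots,u_m)$ we have
$$
\one^\top T_N(s_\psi)\one=\Var Z(t)=\alpha^2\sum_rt^{2H_r},\qquad
\one^\top T_N(\partial_us_\psi)\one=\sum_r(u_0+2\alpha^2u_r\log t)\,t^{2H_r}.
$$
The functions $t^a$ and $t^a\log t$, $a\in\R$, all grow at different rates, so they are linearly independent on $\{h,2h,\dots\}$. Since the indices are strictly ordered, both claims follow.
\end{proof}

We need two deterministic lemmas. The first identifies the limit of the Fisher information. It uses Szeg\H{o}'s first limit theorem \cite{GS}: if $g$ is even and integrable and $\inf g>0$, then
\begin{equation}\label{eq:szego}
\frac1N\log\det T_N(g)\to\frac1{2\pi}\int\log(2\pi g)\,d\lambda .
\end{equation}

\begin{lemma}\label{lem:info}
For every $u\in\R^{m+1}$ we have $N^{-1}\|\partial_uM(\psi_0)\|_F^2\to2u^\top\cI u$.
\end{lemma}

\begin{proof}
For a real even $\varphi\in L^2(s_0\,d\lambda)$ put $W(\varphi)=\Sigma_0^{-1/2}T_N(\varphi s_0)\Sigma_0^{-1/2}$. The function $\varphi=-\partial_u\log s_{\psi_0}$ is admissible by \eqref{eq:spec} and gives $W(\varphi)=\partial_uM(\psi_0)$. So it suffices to show that
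\begin{equation}\label{eq:frob}
\frac1N\|W(\varphi)\|_F^2\to\frac1{2\pi}\int\varphi^2\,d\lambda .
\end{equation}
If $\varphi$ is bounded, then $\|W(\varphi)\|\le\sup|\varphi|$ by \eqref{eq:poly}. For small $t$, apply \eqref{eq:szego} to $s_0$ and to $s_0(1\pm t\varphi)$. This yields
$$
\frac1N\log\det\bigl(I_N-t^2W(\varphi)^2\bigr)\to\frac1{2\pi}\int\log(1-t^2\varphi^2)\,d\lambda .
$$
Each side equals $-t^2$ times the corresponding side of \eqref{eq:frob}, up to an error $O(t^4)$ uniform in $N$. Letting $t\to0$ proves \eqref{eq:frob}.

In general, let $v_j$ be the columns of $\Sigma_0^{-1/2}$. The polynomials $P_{v_j}$ are orthonormal in $L^2(s_0\,d\lambda)$, and $W(\varphi)$ has entries $\langle\varphi P_{v_j},P_{v_k}\rangle$. Bessel's inequality and Lemma~\ref{lem:bounds}(a) give
$$
\|W(\varphi)\|_F^2\le\sum_j\int\varphi^2|P_{v_j}|^2s_0\,d\lambda=\tr\bigl(\Sigma_0^{-1}T_N(\varphi^2s_0)\bigr)\le KN\int\varphi^2s_0\,d\lambda .
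$$
Since $W$ is linear and $s_0\ge c$, the limit \eqref{eq:frob} extends from bounded $\varphi$ by truncation.
\end{proof}

The second lemma concerns $D(\psi)=\tr M(\psi)-N-\log\det M(\psi)$, which is twice the Kullback--Leibler divergence.

\begin{lemma}\label{lem:KL}
For large $N$ and all $\psi\in\Psi$ we have $D(\psi)\ge cN|\psi-\psi_0|^2$.
\end{lemma}

\begin{proof}
If $M(\psi)$ has eigenvalues $\mu_j$, then $A=(\Sigma+\Sigma_0)^{-1/2}(\Sigma-\Sigma_0)(\Sigma+\Sigma_0)^{-1/2}$ has eigenvalues $(1-\mu_j)/(1+\mu_j)$. Since
$$
\mu-1-\log\mu=\int_1^\mu\frac{t-1}t\,dt\ge\frac{(\mu-1)^2}{2(1+\mu)^2},
$$
we have $2D(\psi)\ge\|A\|_F^2$. We remove the pole of the spectral density by differencing. The $(N-1)\times N$ first difference matrix $\Delta$ satisfies $\Delta T_N(g)\Delta^\top=T_{N-1}(\omega g)$ with $\omega=|1-e^{i\lambda}|^2$. As $\omega(s_\psi+s_0)\le K$, it follows that $\|\Delta(\Sigma+\Sigma_0)^{1/2}\|\le K$. Thus, for $\psi\ne\psi_0$,
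$$
D(\psi)\ge c\|\Delta(\Sigma-\Sigma_0)\Delta^\top\|_F^2=c|\psi-\psi_0|^2\,\|T_{N-1}(g_\psi)\|_F^2,\qquad g_\psi=\frac{\omega(s_\psi-s_0)}{|\psi-\psi_0|}.
$$
If the lemma fails, then $N_i^{-1}\|T_{N_i-1}(g_{\psi_i})\|_F^2\to0$ for some $N_i\to\infty$ and $\psi_i\in\Psi\setminus\{\psi_0\}$. The $k$th Fourier coefficient of $g_{\psi_i}$ occurs $N_i-1-|k|$ times in this matrix, so it tends to $0$ for every $k$. Along a subsequence, $\psi_i\to\psi'\in\Psi$ and $(\psi_i-\psi_0)/|\psi_i-\psi_0|\to u$. The coefficients then converge to those of $g_{\psi'}$ if $\psi'\ne\psi_0$, and to those of $\omega\,\partial_us_{\psi_0}$ if $\psi'=\psi_0$. By Proposition~\ref{prop:ident} neither function is zero, a contradiction.
\end{proof}

\begin{theorem}[{\cite[Theorem~4.5]{AM}}]\label{thm:mle}
The estimator $\hat\psi$ is consistent and asymptotically efficient, and $\sqrt N(\hat\psi-\psi_0)\dto\cN(0,\cI^{-1})$.
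\end{theorem}

\begin{proof}
\emph{Step 1: the effect of centring.} The whitened data are
\begin{equation}\label{eq:eta}
\eta=\Sigma_0^{-1/2}(X-\bar X\one)=\xi-b\,\be,\qquad b=N^{-1}(\one^\top Y)\,|C_0^{-1/2}\one| .
\end{equation}
By Lemma~\ref{lem:bounds}(a) and (c), $\E b^2=N^{-2}(\one^\top C_0\one)(\one^\top C_0^{-1}\one)\le K$. For a deterministic symmetric $A$ we have $\eta^\top A\eta-\xi^\top A\xi=b^2\be^\top A\be-2b\,\be^\top A\xi$ and $\Var(\xi^\top A\xi)=2\|A\|_F^2$. Hence
\begin{equation}\label{eq:quad}
\E|\eta^\top A\eta-\xi^\top A\xi|\le K\|A\|,\qquad\E|\eta^\top A\eta-\tr A|\le K\|A\|_F .
\end{equation}
Up to a constant, the function minimized by $\hat\psi$ is
$$
F=\eta^\top M\eta-\log\det M-N=D+G,\qquad G=\eta^\top M\eta-\tr M .
$$

\emph{Step 2: a polynomial rate.} By \eqref{eq:quad} and Lemmas~\ref{lem:bounds}(a) and~\ref{lem:M}(a), on all of $\cB$,
$$
\E|\partial^kG|\le K\|\partial^kM\|_F\le K\|\Sigma_0^{1/2}\|\,\|\partial^k(\Sigma^{-1})\|\,\|\Sigma_0^{1/2}\|_F\le KN^{H_*}(\log N)^{|k|}.
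$$
On an interval $J$, a smooth $g$ satisfies $\sup_J|g|\le|J|^{-1}\int_J|g|+\int_J|g'|$. Using this in each coordinate, we find
\begin{equation}\label{eq:sup}
\E\sup_\cB|G|\le K\sum_{k\in\{0,1\}^{m+1}}\int_\cB\E|\partial^kG|\,d\psi\le KN^{H_*}(\log N)^{m+1}.
\end{equation}
Since $F(\hat\psi)\le F(\psi_0)$, we have $D(\hat\psi)\le2\sup_\cB|G|$. Lemma~\ref{lem:KL} and $H_*<1$ now show that $\hat\psi-\psi_0=O_p(N^{-\rho})$ for some $\rho>0$.

\emph{Step 3: the likelihood equation.} At $\psi_0$ we have $\partial_uD=0$ and $\partial_u^2D=\|\partial_uM\|_F^2$. Also $\partial_u^2G=O_p(\sqrt N\log^2N)$ there, by \eqref{eq:quad} and Lemma~\ref{lem:M}(b). Hence $N^{-1}\nabla^2F(\psi_0)\to2\cI$ in probability, by Lemma~\ref{lem:info}. By Lemma~\ref{lem:M}, the third derivatives of $F$ on the ball $|\psi-\psi_0|\le1/\log N$ are at most $K(|\eta|^2+N)\log^3N=O_p(N\log^3N)$. Step~2 gives $|\hat\psi-\psi_0|\log^3N=o_p(1)$. So, with probability tending to one, $\hat\psi$ is interior to $\Psi$ and
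$$
0=\nabla F(\hat\psi)=\nabla F(\psi_0)+N\bigl(2\cI+o_p(1)\bigr)(\hat\psi-\psi_0).
$$
Let $\nu_j$ be the eigenvalues of $\partial_uM(\psi_0)$. By \eqref{eq:quad},
$$
\partial_uF(\psi_0)=\sum_j\nu_j(\zeta_j^2-1)+O_p(\log N)
$$
with independent standard normal $\zeta_j$. Here $\max_j|\nu_j|=O(\log N)$ and $N^{-1}\sum_j\nu_j^2\to2u^\top\cI u$. Lyapunov's theorem, applied for each $u\ne0$, gives $N^{-1/2}\nabla F(\psi_0)\dto\cN(0,4\cI)$, and the limit law of $\hat\psi$ follows. Efficiency is a consequence of Remark~\ref{rem:eff} and Lemma~\ref{lem:info}.
\end{proof}

\begin{remark}\label{rem:profile}
For fixed $\bH$, the only critical point of $F$ in $\alpha^2>0$ is its minimizer $\alpha_0^2\,\eta^\top M(\alpha_0^2,\bH)\eta/N$. Lemma~\ref{lem:bounds}(a) and $\tr\Sigma^{-1}\ge N^2/\tr\Sigma$ give $cN\le\tr M\le KN$. By \eqref{eq:sup}, with probability tending to one these minimizers lie, for all $\bH\in\mathcal H$, in a fixed compact subinterval of $(0,\infty)$. Enlarging $[a_1,a_2]$, we see that our results also cover the concentrated likelihood, in which $\alpha^2$ is unrestricted.
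\end{remark}

\section{Plug-in inference}\label{sec:plugin}

\subsection{The drift}\label{sec:drift}
In this subsection $\hbH$ is any estimator with values in $(1/2,1)^m$ such that
\begin{equation}\label{eq:rate}
\hbH-\bH_0=O_p(N^{-\rho})\qquad\text{for some }\rho\in(0,1/2].
\end{equation}
Under Assumption~\ref{ass:Psi} the two-step estimator qualifies with $\rho=1/2$, by Theorem~\ref{thm:mle}. Put $\varepsilon_N=N^{-\rho}\log N$ and $\hM=M(\alpha_0^2,\hbH)$.

\begin{lemma}\label{lem:taylor}
We have $\|\hM-I_N\|=O_p(\varepsilon_N)$ and $\be^\top\hM\xi=\be^\top\xi+O_p(\varepsilon_N)$.
\end{lemma}

\begin{proof}
Let $\delta=(0,\hbH-\bH_0)$, so that $|\delta|\log N=O_p(\varepsilon_N)=o_p(1)$, and fix an integer $n$ with $n\rho>1/2$. Taylor's formula and Lemma~\ref{lem:M}(b) give
$$
\hM-I_N=\sum_{1\le|k|\le n}\frac{\delta^k}{k!}\,\partial^kM(\psi_0)+R,\qquad\|R\|=O_p(\varepsilon_N^{n+1}).
$$
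The term with index $k$ has norm $O_p(\varepsilon_N^{|k|})$, which proves the first claim. The matrix $\partial^kM(\psi_0)$ is deterministic, so $\be^\top\partial^kM(\psi_0)\xi$ is centred Gaussian with standard deviation at most $K(\log N)^{|k|}$. The same term therefore contributes $O_p(\varepsilon_N^{|k|})$ to $\be^\top\hM\xi$, whatever the dependence between $\delta$ and $\xi$. Finally, $|\be^\top R\xi|\le\|R\|\,|\xi|=O_p(\varepsilon_N^{n+1}\sqrt N)=o_p(\varepsilon_N)$.
\end{proof}

The case $\rho=1/2$ of the next result contains \cite[Theorem~5.2]{AM}.

\begin{theorem}\label{thm:drift}
If \eqref{eq:rate} holds, then:
\begin{enumerate}
\item[(a)] $\sqrt{d_0}\,\bigl(\hat\theta(\hbH)-\hat\theta(\bH_0)\bigr)/\alpha_0=O_p(\varepsilon_N)$, so the plug-in and oracle estimators are asymptotically equivalent and $\hat\theta(\hbH)$ is asymptotically efficient;
\item[(b)] $\log\bigl(d_N(\hbH)/d_0\bigr)=O_p(\varepsilon_N)$ and $\tilde\alpha^2(\hbH)=\alpha_0^2+O_p(\varepsilon_N)$;
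\item[(c)] $d_N(\hbH)^{1/2}\bigl(\hat\theta(\hbH)-\theta\bigr)/\tilde\alpha(\hbH)\dto\cN(0,1)$ and $\Prob(\theta\in I_\theta(\hbH))\to1-\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:taylor} and $|\xi|^2=N+O_p(\sqrt N)$ give
$$
\be^\top\hM\be=1+O_p(\varepsilon_N),\qquad\be^\top\hM\xi=\be^\top\xi+O_p(\varepsilon_N),\qquad N^{-1}\xi^\top\hM\xi=1+O_p(\varepsilon_N).
$$
Insert these in \eqref{eq:white}. Since $\be^\top\xi\sim\cN(0,1)$, we obtain (a) and (b), with efficiency as in Remark~\ref{rem:eff}. The statistic in (c) is then $\be^\top\xi+O_p(\varepsilon_N)$, and $t_{N-1,1-\beta/2}\to z_{1-\beta/2}$.
\end{proof}

\subsection{The scale}
We return to the two-step estimator. The vector $\ell=\nabla_\bH\log s_\psi$ does not depend on $\alpha$. Define
$$
\bar m(\bH)=\frac1{2\pi}\int\ell\,d\lambda,\qquad S(\bH)=\frac1{2\pi}\int(\ell-\bar m)(\ell-\bar m)^\top d\lambda,\qquad\VIF(\bH)=1+\bar m^\top S^{-1}\bar m .
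$$
For $u=(u_0,v)\in\R\times\R^m$ we have $\partial_u\log s_\psi=u_0/\alpha^2+\ell^\top v$, and hence
\begin{equation}\label{eq:square}
2u^\top\cI(\psi)u=\bigl(u_0/\alpha^2+\bar m^\top v\bigr)^2+v^\top Sv .
\end{equation}
Thus $S$ is positive definite by Proposition~\ref{prop:ident}. By \eqref{eq:spec} and dominated convergence, $\VIF$ is continuous and $\bar m$ is the gradient in $\bH$ of $(2\pi)^{-1}\int\log s_\psi\,d\lambda$.

\begin{theorem}[{\cite[Theorem~5.4]{AM}}]\label{thm:scale}
Let Assumption~\ref{ass:Psi} hold, and let $\Phi$ be the standard normal distribution function. Then
$$
\sqrt N\bigl(\hat\alpha^2(\hbH)-\alpha_0^2\bigr)\dto\cN\bigl(0,2\alpha_0^4\VIF(\bH_0)\bigr),\qquad
\Prob\bigl(\alpha_0^2\in J_\alpha(\hbH)\bigr)\to2\Phi\Bigl(\frac{z_{1-\beta/2}}{\sqrt{\VIF(\bH_0)}}\Bigr)-1 .
$$
The last limit falls below $1-\beta$ exactly when $\bar m(\bH_0)\ne0$. The interval with endpoints
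$$
\hat\alpha^2(\hbH)\exp\Bigl(\mp z_{1-\beta/2}\sqrt{2\VIF(\hbH)/N}\Bigr)
$$
covers $\alpha_0^2$ with probability tending to $1-\beta$. If $m=1$, then $\VIF(H)=1+(2\log h+\bar\ell_H)^2/v_H$, where $\bar\ell_H$ and $v_H$ are the mean and the variance of $\partial_H\log f_H(\lambda)$ for $\lambda$ uniform on $[-\pi,\pi]$.
\end{theorem}

\begin{proof}
When $\hat\psi$ is interior, $N\hat\alpha^2_{(2)}/\alpha_0^2=\eta^\top\hM\eta$ by Remark~\ref{rem:profile}. The variables $b$ and $\be^\top\hM\xi$ are $O_p(1)$, and $\be^\top\hM\be=1+o_p(1)$. By \eqref{eq:eta} and \eqref{eq:white}, both $\eta^\top\hM\eta$ and $N\hat\alpha^2(\hbH)/\alpha_0^2$ therefore equal $\xi^\top\hM\xi+O_p(1)$. So $\hat\alpha^2(\hbH)=\hat\alpha^2_{(2)}+O_p(1/N)$, and Theorem~\ref{thm:mle} gives
$$
\sqrt N\bigl(\hat\alpha^2(\hbH)-\alpha_0^2\bigr)\dto U_0,\qquad\text{where }(U_0,U)\sim\cN(0,\cI^{-1}).
$$
By \eqref{eq:square} the density of this vector factorizes: $U_0/\alpha_0^2+\bar m^\top U\sim\cN(0,2)$ is independent of $U\sim\cN(0,2S^{-1})$. Consequently $\Var(U_0/\alpha_0^2)=2+2\bar m^\top S^{-1}\bar m=2\VIF(\bH_0)$.

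Since $\chi^2_{N-1,p}=N+z_p\sqrt{2N}+o(\sqrt N)$, the interval $J_\alpha(\hbH)$ covers $\alpha_0^2$ exactly when $\sqrt{N/2}\,(\hat\alpha^2(\hbH)/\alpha_0^2-1)$ lies between two numbers tending to $\mp z_{1-\beta/2}$. This gives its limiting coverage, and $\VIF>1$ is equivalent to $\bar m\ne0$. By the delta method and the continuity of $\VIF$,
$$
\bigl(2\VIF(\hbH)/N\bigr)^{-1/2}\log\bigl(\hat\alpha^2(\hbH)/\alpha_0^2\bigr)\dto\cN(0,1),
$$
which settles the corrected interval. The formula for $m=1$ follows from $\ell=2\log h+\partial_H\log f_H$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Long memory affects the plug-in drift estimator only through one factor $\log N$ per derivative, and any polynomial rate for $\hbH$ absorbs these factors. Theorem~\ref{thm:drift} therefore does not depend on how the indices are estimated. For the two-step estimator it also sharpens the $o_p(1)$ of \cite[Theorem~5.2(a)]{AM} to $O_p(N^{-1/2}\log N)$.

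Our proofs use that the spectral density is bounded away from zero. This holds throughout the model of \cite{AM}, but not in the antipersistent cases covered by \cite{LRR,TYZ}. Lemma~\ref{lem:blue} does not evaluate Adenstedt's constant, which appears in none of the four theorems. For the weak identification of clustered indices, the finite-sample correction of the Student interval and the simulations, we refer to \cite{AM}.

\end{document}
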